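# Fundamental Limits of Price Ranking for Demand Response of Thermostatically Controlled Loads

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask what fraction of the optimal saving a population of thermostatically controlled loads can secure if its plan depends on the price forecast only through the ranking of times by price, as the threshold policy of Halder et al. does. Controls are duty cycles, and every unit can hold either end of its comfort range. The saving is measured against holding the initial temperatures, at equal total energy.

For first-order loads starting at mid-range, the best fraction that can be guaranteed over all populations, horizons and prices is exactly $1/3$. For resistance–capacitance models of order $n$ starting at mid-range, it is exactly $1/(4n-1)$.

For identical loads with a constant holding duty cycle, we find the exact limit of the fraction as the horizon $T$ grows. For narrow comfort ranges, this limit reduces to a Bode-type integral of the thermal phase lag. For these populations, a deterministic planner that also reads $o(\log T)$ threshold prices has the same limit, whereas any number growing faster than $\log T$ allows a fraction tending to one. The impossibility results also hold for ON/OFF controls.

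## 1 Introduction

A load serving entity (LSE) that operates thermostatically controlled loads (TCLs) can lower its bill by moving consumption to cheap hours. Halder, Geng, Fontes, Kumar and Xie [1] posed this task as an optimal control problem with an energy budget and individual comfort ranges. Without the comfort constraints, they showed that all loads should be ON when the price is below a threshold, which is read from the monotone rearrangement of the forecast. This schedule depends only on which times are cheaper than which others, so it is unaffected by any forecast error that preserves the ranking. We determine how much can be achieved by *any* rule with this property when the comfort constraints are enforced.

### Related Work

Theorem 2 of [1] retains the threshold controls under comfort constraints, with the convention that sliding along the upper boundary counts as OFF and along the lower boundary as ON. We charge for the duty cycle actually used, as do Sections 3.2 and 5 of [1] and the sequel by Fontes et al. [2]. For identical loads, constant ambient temperature and increasing prices, Theorem 2 of [2] states an optimal control that is again independent of the price values. Our results show that this statement needs a further restriction on the price; Section 6 gives a counterexample.

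For lossless storage the ranking is sufficient, because the feasible set is a generalized polymatroid, or g-polymatroid [3], on which the greedy algorithm is optimal [4,5]. Heat leakage destroys this structure. The work closest to ours is that of Mukhi and Abate [6], who construct inner g-polymatroid approximations for first-order TCLs. They observe numerically that the error grows with the horizon, and ask for g-polymatroids better suited to long horizons. Inner and outer approximations by generalized batteries, which may themselves leak, appear in [7,8]. We know of no earlier sharp factor for g-polymatroid approximations of TCLs, or for plans based on price ranking.

Our performance measure is an analogue of distortion in social choice [9], where the benefit of a few numerical queries has also been studied [10]. Our constraints on the energy drawn over intervals have the form of arrival curves in network calculus [11].

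### Contributions of This Paper

We associate with each load an explicit number $\rho\ge1$. For identical loads with a constant holding duty cycle, no ranking-based planner guarantees more than $1/\rho+o(1)$ of the optimal saving as $T\to\infty$, even for smooth monotone prices (Theorem 1). Conversely, a ranking-based planner guarantees $1/\max_i\rho_i$ for heterogeneous populations, on every horizon and with varying ambient temperature (Theorem 2). The construction also answers the question in [6], with a dilation factor that is optimal for long horizons and fine time steps (Corollary 1).

Theorem 3 evaluates $\rho$ and yields the sharp constants $1/3$ and $1/(4n-1)$ for loads starting at mid-range. Theorem 4 shows that, for the populations of Theorem 1, a deterministic planner needs order $\log T$ threshold prices to gain any fixed amount over $1/\rho$. The same order suffices for any fixed fraction below one.

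Sections 2 and 3 give the model and the problem. Section 4 proves the bounds, Section 5 treats ON/OFF controls, Section 6 evaluates two examples, and Section 7 concludes.

### Notation

We write $|I|$ for Lebesgue measure, $\mathbf 1_I$ for an indicator function, $w(I):=\int_Iw$, and $(g*w)(t):=\int_0^tg(t-s)w(s)\,ds$. Inputs vanish at negative times. For a vector $e$, we put $e(X):=\sum_{j\in X}e_j$. The load index $i$ is omitted when only one load is involved.

## 2 Model

### 2.1 Dynamics of an Individual Load

As in [1], the indoor temperature of a first-order load obeys
$$\dot\theta=-\alpha(\theta-\theta_a(t))-\beta Pu,\qquad\theta(0)=\theta_0,$$
where $\theta_a$ is the ambient temperature and $\alpha,\beta,P>0$. Until Section 5, the control is a duty cycle $u(t)\in[0,1]$.

Let $u^0(t)$ be the *holding control*, which keeps $\theta\equiv\theta_0$. The extra consumption $w:=u-u^0$ and the extra cooling $x:=\theta_0-\theta$ satisfy $x=g*w$ with $g(t)=\beta Pe^{-\alpha t}$. More generally, a load of *order $n$* has
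$$x=g*w,\qquad g(t)=\sum_{j=1}^na_je^{-\alpha_jt},\qquad a_j>0,\quad0<\alpha_1<\dots<\alpha_n.\tag{1}$$
This covers resistance–capacitance models of air, walls and furniture in which the unit cools the node whose temperature is constrained. Indeed, such a model has a positive diagonal capacitance matrix and a symmetric positive definite conductance matrix, and simultaneous diagonalization gives (1).

Let $G$ be the Laplace transform of $g$, and put $\kappa:=1/G(0)$ and $\mu:=-\dot g>0$. Since $g(t)=\int_t^\infty\mu$, Fubini's theorem gives
$$x(t)=\int_0^\infty\mu(r)\,w([t-r,t])\,dr.\tag{2}$$

### 2.2 Price Forecasts

A price $\widehat\pi$ is a bounded positive function on $[0,T]$ with finitely many discontinuities. Its *ranking* is the set $\{(s,t):\widehat\pi(s)\le\widehat\pi(t)\}$. Its *threshold prices* are the values of its increasing rearrangement,
$$\widehat\pi^\uparrow(s):=\inf\{a:|\{\widehat\pi\le a\}|\ge s\},\qquad0<s<T.$$
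The threshold in [1] is of this form.

### 2.3 Comfort Ranges

Each load has a comfort range $[L,U]$ with $L<\theta_0<U$. We put
$$\Delta^+:=\theta_0-L,\qquad\Delta^-:=U-\theta_0,\qquad D:=U-L,\qquad b:=\kappa\min(\Delta^+,\Delta^-).$$
The load *starts at mid-range* if $\Delta^+=\Delta^-$.

### 2.4 Assumptions

The following hold throughout.

- All loads draw the same electrical power when ON, which we normalize to one.
- Each holding control is continuous and satisfies $\kappa\Delta^-<u^0(t)<1-\kappa\Delta^+$.

For $n=1$, the second assumption says that $\theta_a>U$ and that the unit can hold $L$ with less than full power. We call a load *stationary* if $u^0$ is constant. For $n=1$, this means constant ambient temperature.

## 3 Problem Formulation

### 3.1 The Load Serving Entity's Saving

For one load, let $\mathcal W$ be the set of measurable inputs on $[0,T]$ that satisfy

**C1.** (Power) $-u^0\le w\le1-u^0$,

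**C2.** (Comfort) $-\Delta^-\le g*w\le\Delta^+$.

A *plan* for $N$ loads is a tuple $\mathbf w\in\prod_i\mathcal W_i$ that also satisfies

**C3.** (Energy budget) $\sum_iw_i([0,T])=0$.

Thus the budget is the energy that the holding controls would use. Every budget in the interior of the range $[E_\ell,E_u]$ of [1] arises from suitable initial temperatures. The saving and the optimal saving are
$$V(\widehat\pi,\mathbf w):=-\sum_{i=1}^N\int_0^T\widehat\pi\,w_i\,dt,\qquad V^*(\widehat\pi):=\max_{\mathbf w}V(\widehat\pi,\mathbf w).$$
The plans form a convex, weak* compact set containing zero, so the maximum exists and is nonnegative. Adding a constant to the price does not change any saving. This is why we compare savings and not total costs.

### 3.2 Planners

A *planner* knows $T$ and all load data, and assigns a plan to each price. It has *efficiency* $c$ if its saving is at least $cV^*(\widehat\pi)$ for every price.

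A *$k$-threshold planner* is a deterministic planner that sees only the ranking and at most $k$ threshold prices. It may choose these adaptively, and its computation is unrestricted. Let $\Gamma_k(T)$ be the supremum of the efficiencies $c\in[0,1]$ of such planners. For $k=0$ we speak of an *ordinal planner*. Randomization does not help an ordinal planner, since the mean of a random plan is a plan with the same expected saving.

### 3.3 Feasibility

We next bound the energy that a load can absorb on an interval, using the classical Foster expansion of $1/G$. The function $G$ decreases from $+\infty$ to $-\infty$ between consecutive poles, so its zeros $-z_j$ satisfy $\alpha_j<z_j<\alpha_{j+1}$. Hence
$$\frac1{sG(s)}=C+\frac\kappa s+\sum_{j=1}^{n-1}\frac{\kappa_j}{s+z_j},\qquad C=\frac1{g(0)},\quad\kappa_j=\frac{-1}{z_jG'(-z_j)}>0.\tag{3}$$
With the positive nonincreasing function $\ell(t):=\kappa+\sum_j\kappa_je^{-z_jt}$, this says that $Cg+\ell*g=1$. Convolving with any bounded $v$ gives
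$$v([0,r])=C\,(g*v)(r)+(\ell*g*v)(r).\tag{4}$$

Put $p^+:=1-\min u^0$, $p^-:=\max u^0$ and $q^\pm:=p^\pm+\kappa\Delta^\mp$. By assumption $q^\pm>\kappa D$, so there are unique times $t^\pm$ with $q^\pm\int_0^{t^\pm}g=D$. Define
$$v^\pm(r):=\begin{cases}q^\pm,&r\le t^\pm,\\[2pt]q^\pm\displaystyle\int_0^{t^\pm}\ell(r-t)g(t)\,dt,&r>t^\pm.\end{cases}\tag{5}$$
If $\xi(r):=\min\{D,q^\pm\int_0^rg\}$, then $v^\pm=C\dot\xi+\ell*\dot\xi$. Therefore
$$(g*v^\pm)(r)=\min\Big\{D,\ q^\pm\int_0^rg\Big\}.\tag{6}$$
Physically, $v^+$ is the additional power that takes a stationary load from equilibrium at $U$ down to $L$ as fast as possible and then holds it there.

Since $\ell\ge\kappa$ is nonincreasing and $\ell*g\le1$, the functions $v^\pm$ are nonincreasing with values in $[\kappa D,q^\pm]$. Thus
$$\phi^\pm(r):=\int_0^r(v^\pm-\kappa\Delta^\mp)\,dt$$
is increasing and concave, with $\kappa\Delta^\pm r\le\phi^\pm(r)\le r$.

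**Definition 1 (Envelope and loss factor).** The *envelope* $\mathcal E$ of a load is the set of inputs satisfying C1 and
$$-\phi^-(|I|)\le w(I)\le\phi^+(|I|)\quad\text{for all intervals }I\subseteq[0,T].\tag{7}$$
Its *loss factor* is $\rho:=\max(\rho^+,\rho^-)$, where
$$\rho^\pm:=\frac1{\Delta^\pm}\int_0^\infty\mu(r)\phi^\pm(r)\,dr.\tag{8}$$

The inequality $\phi^\pm(r)\ge\kappa\Delta^\pm r$ gives $\rho^\pm\ge1$. The next lemma compares $\mathcal E$ with $\mathcal W$, and shows that each upper bound in (7) can nearly be attained after a period of rest.

**Lemma 1.** *For any load, the following hold.*

(i) *$\mathcal W\subseteq\mathcal E\subseteq\rho\,\mathcal W$.*

(ii) *Inputs with values in $[-b,b]$ satisfy C1. They preserve C2 when started at any time up to which C2 has held.*

(iii) *Suppose the load is stationary and $0<r\le R$. There is an input of duration $2R$, the $(R,r)$-maneuver, that satisfies C1 and preserves C2 in the same sense. Its integral over the last $r$ time units is at least*
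$$\lambda_R\,\phi^+(r),\qquad\text{where }\lambda_R:=1-(D/\Delta^+)e^{-\alpha_1R}.$$

*Proof.* By (3), $x$ is the first component of the solution, from zero initial state, of
$$C\dot x=w-\kappa x-\sum_j\kappa_j(x-y_j),\qquad\dot y_j=z_j(x-y_j).$$
Suppose C2 holds on $[0,s]$. Each $y_j(s)$ is an average of zero and past values of $x$, so it lies in $[-\Delta^-,\Delta^+]$. The system matrix has nonnegative off-diagonal entries, so the unforced response is monotone in the initial state.

The all-ones state is an equilibrium under $w=\kappa$. By superposition, the $x$-component of its unforced response is
$$H(r):=1-\kappa\int_0^rg,\qquad0\le H(r)\le e^{-\alpha_1r}.$$
The unforced response from the state at time $s$ therefore lies between $-\Delta^-H$ and $\Delta^+H$. In terms of $v(r):=w(s+r)+\kappa\Delta^-$, this reads
$$(g*v)(r)\le x(s+r)+\Delta^-\le(g*v)(r)+DH(r).\tag{9}$$
Constraint C2 says that the middle expression lies in $[0,D]$.

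(i) Let $w\in\mathcal W$. Then $g*v\le D$ by (9), and $v\le q^+$ by C1. Hence $g*v\le g*v^+$ by (6). Identity (4) now gives $v([0,r])\le v^+([0,r])$, which is the upper bound in (7). The lower bound is symmetric.

If $w\in\mathcal E$, then (2), (7) and the monotonicity of $\phi^\pm$ give $-\rho^-\Delta^-\le x\le\rho^+\Delta^+$. So $w/\rho$ satisfies C2. It satisfies C1 because $\rho\ge1$.

(ii) C1 follows from Section 2.4. We have $0\le v\le\kappa D$, so $0\le g*v\le D(1-H)$, and (9) gives C2.

(iii) Put $\varepsilon:=e^{-\alpha_1R}$. Take $v=0$ for the first $2R-r$ time units, followed by $(1-\varepsilon)v^+$ for $r$ time units. Then $-\kappa\Delta^-\le w\le p^+$, which gives C1. In the first phase $g*v=0$. In the second, $0\le g*v\le(1-\varepsilon)D$ and $H\le\varepsilon$. So (9) gives C2. The integral of $w$ over the second phase is $(1-\varepsilon)\phi^+(r)-\varepsilon\kappa\Delta^-r$, and the claim follows from $\kappa r\le\phi^+(r)/\Delta^+$. ∎

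## 4 Sharp Bounds on the Efficiency

For $N$ copies of one load, averaging the components of a plan gives a one-load plan with $1/N$ of the saving, and $V^*$ is $N$ times the one-load optimum. In the impossibility proofs we may therefore take $N=1$. We also assume there that $\rho=\rho^+$. If $\rho=\rho^-$, the same proofs apply after exchanging the superscripts, negating the inputs, and replacing each constructed price $\widehat\pi$ by $3-\widehat\pi$.

### 4.1 Planning from the Ranking Alone

An ordinal planner facing a decreasing price does not know when the main drop occurs. It must therefore consume heavily on every terminal interval at once. By (2), the final temperature is a weighted sum of these consumptions, and this limits them jointly.

**Theorem 1.** *Consider $N$ copies of a fixed stationary load. There is $a>0$, depending only on the load, such that*
$$\Gamma_0(T)\le\frac1\rho+O(e^{-aT})\qquad\text{as }T\to\infty.$$
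*The bound holds even if the efficiency is required only for smooth, strictly monotone prices.*

*Proof.* Let an ordinal planner have efficiency $c>0$ on these prices. All strictly decreasing prices have the same ranking, so they receive the same plan $w$.

For $0<r<T$, the price $\widehat\pi_r:=2-\mathbf 1_{[T-r,T]}$ is an $L^1$ limit of smooth, strictly decreasing prices with values in $[1,2]$. Since all inputs are bounded by one, $V(\cdot,w)$ and $V^*$ are continuous in $L^1$. Hence
$$w([T-r,T])=V(\widehat\pi_r,w)\ge cV^*(\widehat\pi_r)\ge0.$$
For $r\ge T$, the left side is zero by C3.

Put $R:=bT/(2+2b)$ and let $r\le R$. Use the $(R,r)$-maneuver on $[T-2R,T]$. Its integral has absolute value at most $2R=b(T-2R)$, so a constant in $[-b,b]$ on $[0,T-2R)$ restores the budget. By Lemma 1 this is a plan, and so $V^*(\widehat\pi_r)\ge\lambda_R\phi^+(r)$. Now (2) gives
$$\Delta^+\ge x(T)\ge c\,\lambda_R\int_0^R\mu(r)\phi^+(r)\,dr.\tag{10}$$
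By (8) and $\phi^+(r)\le r$, the coefficient of $c$ is $\rho\Delta^++O((1+R)e^{-\alpha_1R})$. Since $R$ is proportional to $T$, the result follows. ∎

To match this bound, we optimize over the envelopes, where the ranking turns out to be sufficient, and then scale the solution down. We use three standard facts about g-polymatroids [4,5].

**(G1)** Let $\overline f$ and $\underline f$ be set functions on $\{1,\dots,m\}$ that vanish on $\emptyset$, with values in $\mathbb R\cup\{+\infty\}$ and $\mathbb R\cup\{-\infty\}$ respectively. Suppose that, whenever $X\cap Y$, $X\setminus Y$ and $Y\setminus X$ are all nonempty,
$$\begin{aligned}\overline f(X)+\overline f(Y)&\ge\overline f(X\cap Y)+\overline f(X\cup Y),\\\underline f(X)+\underline f(Y)&\le\underline f(X\cap Y)+\underline f(X\cup Y),\\\overline f(X)-\underline f(Y)&\ge\overline f(X\setminus Y)-\underline f(Y\setminus X).\end{aligned}$$
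Then $\{e:\underline f(X)\le e(X)\le\overline f(X)\text{ for all }X\}$, if nonempty, is a g-polymatroid.

**(G2)** A Minkowski sum of g-polymatroids is a g-polymatroid. So is the nonempty intersection of a g-polymatroid with a box, or with the hyperplane $\sum_je_j=0$.

**(G3)** Given a bounded g-polymatroid in that hyperplane and an ordering of the coordinates, one *greedy point* minimizes every linear function whose coefficients are nondecreasing in that ordering.

**Theorem 2.** *For every population satisfying Section 2.4 and every $T$, there is an ordinal planner with efficiency $1/\max_i\rho_i$. In particular, $\Gamma_0(T)\to1/\rho$ as $T\to\infty$ for copies of a stationary load.*

*Proof.* Step 1: The discretized envelopes are g-polymatroids. Divide $[0,T]$ into $m$ cells of length $h=T/m$. For a set $X$ of consecutive cells, put
$$\overline f(X):=\phi_i^+(h\,\#X),\qquad\underline f(X):=-\phi_i^-(h\,\#X),$$
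and assign infinite values to all other nonempty sets. If two sets of consecutive cells overlap and neither contains the other, then their intersection, union and differences also consist of consecutive cells. The first two inequalities in (G1) then follow from the concavity of $\phi_i^\pm$, and the third from monotonicity. For the remaining pairs in (G1), the left sides are infinite and the inequalities hold trivially.

Intersect the resulting polyhedron with the box obtained by integrating C1 over each cell, and call the result $Q_i^m$. It contains zero and is a g-polymatroid. By (G2), so is
$$\Big(\sum_iQ_i^m\Big)\cap\Big\{\sum_je_j=0\Big\}.$$

Step 2: Construction of the plan. Given a ranking, order the cells by the prices at their midpoints, breaking ties by index. Write the greedy point as a sum of vectors in the sets $Q_i^m$, and let $\mathbf w^m$ be the step functions with these cell integrals. They are bounded by one, so a subsequence has a weak* limit $\mathbf w^\infty$. Fix one such limit for each ranking.

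Every interval differs from a union of consecutive cells by a set of measure at most $2h$. So the limit satisfies (7), and it satisfies C1 integrated over any interval, hence C1 almost everywhere. It also satisfies C3. By Lemma 1(i), $\mathbf w^\infty/\max_i\rho_i$ is a plan, and the planner returns it.

Step 3: Comparison with the optimum. Let $\widehat\pi$ be any price with the given ranking, and let $\mathbf w^*$ be an optimal plan. Let $\widehat\pi^m$ be the step function with the midpoint values of $\widehat\pi$. Then $\widehat\pi^m\to\widehat\pi$ in $L^1$. By Lemma 1(i), the cell integrals of $w_i^*$ lie in $Q_i^m$, so (G3) gives
$$V(\widehat\pi^m,\mathbf w^m)\ge V(\widehat\pi^m,\mathbf w^*).$$
In the limit, $V(\widehat\pi,\mathbf w^\infty)\ge V^*(\widehat\pi)$, and scaling gives the stated efficiency. The last assertion follows from Theorem 1. ∎

For one stationary load, let $\mathcal W^m$ be the set of vectors of cell integrals of those $w\in\mathcal W$ that are constant on cells. For $n=1$, this is the flexibility polytope of [6], up to units and with the origin at the holding control.

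**Corollary 1.** *For a stationary load and all $T$ and $m$, the g-polymatroid $Q^m$ satisfies $Q^m/\rho\subseteq\mathcal W^m\subseteq Q^m$. Conversely, fix $T$ and $\Lambda\ge1$. If for arbitrarily large $m$ some g-polymatroid $Q$ satisfies $Q\subseteq\mathcal W^m\subseteq\Lambda Q$, then $\Lambda\ge1/\Gamma_0(T)$. This bound tends to $\rho$ as $T\to\infty$.*

*Proof.* For a step function $w$, the functions $\pm w([s,t])-\phi^\pm(t-s)$ are convex on each product of two cells intersected with $\{s\le t\}$. So (7) holds for all intervals once it holds for those with grid endpoints, and Lemma 1(i) gives the inclusions.

For the converse, apply Step 2 to the sets $Q$, without scaling. The limit is a plan determined by the ranking. Averaging an input over cells changes its interval integrals by $O(h)$. By (2), for each $\delta\in(0,1)$ the cell integrals of $(1-\delta)w^*$ therefore lie in $\mathcal W^m\subseteq\Lambda Q$ for large $m$. Step 3 then gives a saving of at least $(1-\delta)V^*/\Lambda$. Let $\delta\to0$. ∎

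### 4.2 Evaluation of the Loss Factor

For $\omega>0$, let $\psi(\omega):=-\arg G(\mathrm i\omega)\in(0,\pi/2)$ be the phase lag of the load, and define
$$B:=\frac1\pi\int_0^\infty\frac{\sin2\psi(\omega)}{\omega}\,d\omega.\tag{11}$$
The integrand would vanish for a pure resistance ($\psi=0$) and for lossless storage ($\psi=\pi/2$). The next theorem shows that the loss accumulates over the frequencies at which the load is in between.

**Theorem 3.**

(i) *For a first-order load, $\rho^\pm=1+(D/\Delta^\pm)e^{-\alpha t^\pm}$.*

(ii) *For every load, $\rho^\pm\le1+(D/\Delta^\pm)B$. Equality holds in the limit $D\to0$, with $g$, $u^0$ and $\Delta^+/\Delta^-$ fixed.*

(iii) *For a load of order $n$, $1\le B\le2n-1$. The supremum of $B$ over such loads is $2n-1$.*

*Proof.* Integrating (8) by parts and using $\int_0^{t^\pm}gv^\pm=D$, we get
$$\Delta^\pm\rho^\pm=\int_0^\infty gv^\pm-\Delta^\mp=\Delta^\pm+\int_{t^\pm}^\infty gv^\pm.$$
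For $r>t^\pm$, definition (5) gives $D\ell(r)\le v^\pm(r)\le D\ell(r-t^\pm)$. Consequently
$$\int_{t^\pm}^\infty g\ell\ \le\ \frac{\Delta^\pm}D(\rho^\pm-1)\ \le\ \int_0^\infty g(r+t^\pm)\ell(r)\,dr\ \le\ \int_0^\infty g\ell.\tag{12}$$

(i) For $n=1$ we have $\ell\equiv\kappa$, so the first and third expressions in (12) both equal $e^{-\alpha t^\pm}$.

(ii) As $D\to0$, we have $t^\pm\to0$. By (12), it suffices to show that $\int_0^\infty g\ell=B$. Parseval's identity and (3) give
$$\int_0^\infty g\,(\ell-\kappa)\,dt=\frac1\pi\int_0^\infty\operatorname{Re}\left[\overline{G(\mathrm i\omega)}\left(\frac1{\mathrm i\omega G(\mathrm i\omega)}-C-\frac\kappa{\mathrm i\omega}\right)\right]d\omega.$$
The three terms have real parts
$$\frac{\sin2\psi}\omega,\qquad-C\sum_j\frac{a_j\alpha_j}{\alpha_j^2+\omega^2},\qquad-\kappa\sum_j\frac{a_j}{\alpha_j^2+\omega^2}.$$
They contribute $B$, $-Cg(0)/2=-1/2$ and $-\kappa G(0)/2=-1/2$. Adding $\kappa\int_0^\infty g=1$ proves the identity.

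(iii) The bound $B\ge1$ follows from $\ell\ge\kappa$. For the upper bound, write
$$\psi(\omega)=\sum_{j=1}^n\arctan\frac\omega{\alpha_j}-\sum_{j=1}^{n-1}\arctan\frac\omega{z_j}.$$
The function $|\sin|$ is subadditive, and for every $a>0$,
$$\frac1\pi\int_0^\infty\frac{\sin(2\arctan(\omega/a))}\omega\,d\omega=\frac1\pi\int_0^\infty\frac{2a\,d\omega}{a^2+\omega^2}=1.\tag{13}$$
Hence $B\le2n-1$.

For sharpness, take $G(s)=\prod_{j<n}(s+K^{2j})\big/\prod_{j\le n}(s+K^{2j-1})$ with $K>1$. The poles and zeros interlace, so the residues are positive. Fix $A>1$ and let $K\to\infty$. The $2n-1$ windows $[K^l/A,AK^l]$, $1\le l\le2n-1$, become disjoint. On the $l$th window, all arctangents other than $\arctan(\omega/K^l)$ tend uniformly to $0$ or $\pi/2$. Since $\sin2\psi\ge0$, the contribution of each window to (11) tends to the integral (13) with $a=1$, restricted to $[1/A,A]$. The other frequencies contribute a nonnegative amount. Letting $A\to\infty$ completes the proof. ∎

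**Corollary 2.** *Fix $n\ge1$ and $0<\nu\le1/2$. Consider all horizons and all populations whose loads have order at most $n$ and satisfy $\min(\Delta^+,\Delta^-)\ge\nu D$. Over this class,*
$$\inf\Gamma_0=\frac\nu{\nu+2n-1}.$$
*For loads starting at mid-range this is $1/(4n-1)$, which is $1/3$ for the first-order model of [1].*

*Proof.* By Theorem 3, every such load has $\rho\le1+(2n-1)/\nu$, so Theorem 2 bounds the infimum from below. For the reverse inequality, choose $g$ with $B$ close to $2n-1$. Take $u^0=1/2$ and $\Delta^+=\nu D$ with $D$ small, and let $T\to\infty$ in Theorem 1. ∎

**Remark 1 (The loss factor from a thermostat cycle).** For a stationary first-order load, $t^+$ and $t^-$ are the durations $t_{\rm ON}$ and $t_{\rm OFF}$ of the two phases of its ordinary hysteresis cycle. If the load starts at mid-range, then
$$\lim_{T\to\infty}\Gamma_0(T)=\frac1{1+2e^{-\alpha\min(t_{\rm ON},\,t_{\rm OFF})}}.$$

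### 4.3 Planning with Several Threshold Prices

One might hope to remove the loss by using the numerical value of the threshold price, or of several thresholds. The following theorem determines the order of the number needed.

**Theorem 4.**

(i) *Consider $N$ copies of a stationary load, and let $1/\rho<c\le1$. There is $A_1>0$ such that, for all large $T$, every $k$-threshold planner with efficiency $c$ has $k\ge A_1\log T$.*

(ii) *Fix the responses $g_i$ and the margins $\Delta_i^\pm$ of any population, and let $0<c<1$. There is $A_2$ such that, for all large $T$, some $k$-threshold planner with $k\le A_2\log T$ has efficiency $c$.*

*Hence, for copies of a stationary load, $\Gamma_{k(T)}(T)$ tends to $1/\rho$ if $k(T)/\log T\to0$, and to $1$ if $k(T)/\log T\to\infty$.*

*Proof.* (i) We build a price with order $\log T$ layers of equal importance, such that a threshold price reveals information about at most one layer.

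Step 1: A constraint on all plans. By (2), C2 and $|w|\le1$, every plan satisfies
$$\int_0^R\mu(r)w([t-r,t])\,dr\le\Delta^++\int_R^\infty r\mu(r)\,dr$$
at every time $t$. As $R\to\infty$, the right side tends to $\Delta^+$, whereas $c\lambda_R\int_0^R\mu\phi^+$ tends to $c\rho\Delta^+>\Delta^+$. So we can fix $R$ and $\gamma>0$, independent of $T$, such that every plan satisfies
$$\int_0^R\mu(r)\big[w([t-r,t])-c\lambda_R\phi^+(r)\big]\,dr\le-2\gamma\int_0^R\mu(r)\,dr\qquad\text{for all }t\in[0,T].\tag{14}$$

Step 2: A family of prices with one ranking. Fix an integer $M\ge1+8R/\gamma$, so that $M\ge2$. Let $J$ be the largest integer with $4RM^J(1+1/b)\le T$. Then $J=\log_MT-O(1)$.

Starting at time zero, place consecutive blocks $I_1,\dots,I_J$. Block $I_j$ consists of $M^j$ intervals of the form $[t-2R,t)$, which we call teeth. The blocks have total length at most $4RM^J$, and the remainder of the horizon has length at least $4RM^J/b$.

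A *profile* is a continuous, strictly decreasing function $\chi:(0,2R]\to(0,1)$. Given profiles $\chi_1,\dots,\chi_J$, define $f_j$ to be $1$ before $I_j$ and $0$ after $I_j$. On $I_j$, let it equal $\chi_j$ evaluated at the time remaining in the current tooth. Put
$$\widehat\pi:=2-\sum_{j=1}^JM^{-j}f_j.$$
On $I_j$ this price is $2-\sum_{l>j}M^{-l}-M^{-j}f_j$, and on the remainder it is $2$. Thus each block is strictly cheaper than everything after it. Within a block, times are ranked by the time remaining in their teeth. It follows that the ranking is independent of the profiles. It also follows that, for each $s$, the threshold $\widehat\pi^\uparrow(s)$ depends on at most one profile, whose index is determined by $s$.

Step 3: Choice of the profiles. Run the planner on any one price in this family, and let $w$ be its plan. Call a block *read* if a requested threshold depends on its profile. At most $k$ blocks are read. Changing the other profiles changes no answer, and so does not change $w$.

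For an unread block $I_j$, average (14) over the right endpoints of its teeth. This gives $r_j\in(0,R)$ such that
$$M^{-j}w(S_j)\le c\lambda_R\phi^+(r_j)-2\gamma,\tag{15}$$
where $S_j$ is the union of the last $r_j$ time units of these teeth. Replace $\chi_j$ by a profile within $L^1$ distance $\gamma/2$ of $\mathbf 1_{(0,r_j]}$.

Step 4: A better plan. Let $w'$ perform the $(R,r_j)$-maneuver on every tooth of each unread block $I_j$, and let it vanish on the read blocks. On the remainder, let it be the constant that restores the budget. This constant lies in $[-b,b]$, so $w'$ is a plan by Lemma 1.

The function $d:=w-cw'$ satisfies $|d|\le2$ and $\int_0^Td=0$. Hence
$$V(\widehat\pi,w)-cV(\widehat\pi,w')=\sum_{j=1}^JM^{-j}\int_0^Tf_j(t)d(t)\,dt.$$
In the $j$th term, the earlier blocks contribute at most $4R/(M-1)\le\gamma/2$. Block $I_j$ contributes at most $4R$ if it is read. If it is unread, it contributes at most $M^{-j}d(S_j)+\gamma$, which is at most $-\gamma$ by (15) and Lemma 1(iii). Efficiency $c$ therefore requires
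$$0\le-\gamma J/2+k(\gamma+4R),$$
which proves (i).

(ii) We sample the rearrangement on a geometric grid, as Birgé [12] did for monotone densities, and treat the most extreme prices separately.

Step 1: Approximation of the price. The map
$$\sigma(t):=|\{s:\widehat\pi(s)<\widehat\pi(t)\}|+|\{s\le t:\widehat\pi(s)=\widehat\pi(t)\}|$$
is determined by the ranking. It preserves Lebesgue measure on $[0,T]$, and $\widehat\pi=\widehat\pi^\uparrow\circ\sigma$ almost everywhere [13]. Put $F(s):=\widehat\pi^\uparrow(T/2)-\widehat\pi^\uparrow(s)$ and $f:=F\circ\sigma$. The saving of a plan is then $\sum_i\int fw_i$.

Let $b_*:=\min_ib_i<1$. By Lemma 1(ii), we obtain a plan by giving every load the input $b_*$ where $\sigma<T/2$ and $-b_*$ elsewhere. Therefore
$$V^*\ge Nb_*\|f\|_1.\tag{16}$$

Put $\varepsilon:=(1-c)b_*/3$. Fix $s_0>0$ such that $4s_0g_i(0)\le\varepsilon\min(\Delta_i^+,\Delta_i^-)$ for all $i$. Take $T>2s_0$ so large that $2s_0/(T-2s_0)\le\varepsilon b_*$. The planner reads the thresholds at
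$$s_l:=\min\{s_0(1+\varepsilon)^l,\,T/2\}\quad\text{and}\quad T-s_l,\qquad l\ge0.$$
These are $O(\log T)$ distinct points.

Define $\widetilde F:=F(s_0)$ on $(0,s_0]$ and $\widetilde F:=F(s_{l+1})$ on $(s_l,s_{l+1}]$. Define it in the mirrored way on $(T/2,T)$, using the values $F(T-s_l)$. Since $F$ is nonincreasing and $F(T/2)=0$,
$$\int_{s_0}^{T/2}|F-\widetilde F|\le\varepsilon\sum_ls_l\big(F(s_l)-F(s_{l+1})\big)=\varepsilon\int_0^{T/2}\widetilde F\le\varepsilon\int_0^{T/2}F.$$
The upper half is symmetric. Let $Z^+:=\{\sigma<s_0\}$, $Z^-:=\{\sigma>T-s_0\}$ and $Z:=Z^+\cup Z^-$. The planner knows $\widetilde f:=\widetilde F\circ\sigma$, and
$$|\widetilde f|\le|f|,\qquad\int_{Z^c}|f-\widetilde f|\le\varepsilon\|f\|_1.\tag{17}$$
Both $\widetilde f$ and $f-\widetilde f$ are nonnegative on $Z^+$ and nonpositive on $Z^-$.

Step 2: The plan. Let $\widetilde{\mathbf w}$ maximize $\sum_i\int\widetilde fw_i$ over all plans. The planner returns
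$$w_i:=\begin{cases}1-u_i^0&\text{on }Z^+,\\-u_i^0&\text{on }Z^-,\\(1-\varepsilon)\widetilde w_i+d_i&\text{elsewhere},\end{cases}$$
where the constant $d_i$ makes $\int w_i=(1-\varepsilon)\int\widetilde w_i$. This ensures C3. We have
$$|d_i|\le\frac{2s_0}{T-2s_0}\le\varepsilon b_*,\qquad\|w_i-(1-\varepsilon)\widetilde w_i\|_1\le4s_0.$$
The input $(1-\varepsilon)\widetilde w_i$ has a margin of at least $\varepsilon b_*$ in C1, and at least $\varepsilon\min(\Delta_i^+,\Delta_i^-)\ge4s_0g_i(0)$ in C2. Hence $\mathbf w$ is a plan.

Step 3: The saving. For an optimal plan $\mathbf w^*$, write
$$\begin{aligned}V(\widehat\pi,\mathbf w)-V^*={}&\sum_i\int(f-\widetilde f)(w_i-w_i^*)+\sum_i\int\widetilde f\,\big(w_i-(1-\varepsilon)\widetilde w_i\big)\\&-\varepsilon\sum_i\int\widetilde f\,\widetilde w_i+\sum_i\int\widetilde f\,(\widetilde w_i-w_i^*).\end{aligned}$$
The first two integrands are nonnegative on $Z$, because $w_i$ is at the appropriate power limit there. By (17), each of the first three terms is therefore at least $-N\varepsilon\|f\|_1$. The last term is nonnegative by the choice of $\widetilde{\mathbf w}$. With (16), we obtain $V(\widehat\pi,\mathbf w)\ge(1-3\varepsilon/b_*)V^*=cV^*$.

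The final assertion follows from (i), (ii) and Theorem 2. ∎

## 5 Implementable Plans with a Specified Switching Period

We now return to ON/OFF controls. Like Algorithm 1 of [1], the following construction uses one pulse per switching period. We match the energy in each period, so that the budget is met exactly. The error estimate is the usual one for rounding relaxed controls [14].

**Theorem 5.** *Let $T/T_m$ be an integer, and suppose that*
$$\delta:=T_m\max_i\frac{g_i(0)}{\min(\Delta_i^+,\Delta_i^-)}\le1.$$
*Any plan $\mathbf w$ can be converted, without using the price, into an ON/OFF plan $\mathbf w'$ with at most one pulse per load in each period of length $T_m$, such that*
$$V(\widehat\pi,\mathbf w')\ge(1-\delta)V(\widehat\pi,\mathbf w)-NT_m\sum_{\text{periods }I}\Big(\sup_I\widehat\pi-\inf_I\widehat\pi\Big).$$

*Proof.* Put $\bar u_i:=u_i^0+(1-\delta)w_i$. In each period $I$, let $u_i'$ be ON for the first $\bar u_i(I)$ time units and OFF afterwards. Put $w_i':=u_i'-u_i^0$. Then C1 and C3 hold.

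The integral $\int_0^t(u_i'-\bar u_i)$ stays in $[0,T_m]$. By (2), the two temperatures differ by at most $g_i(0)T_m$, which is within the margin created by the factor $1-\delta$. So C2 holds. On each period, $u_i'-\bar u_i$ has integral zero and absolute value at most one, which gives the bound on the saving. ∎

**Remark 2 (The bounds for ON/OFF controls).** Prices are Riemann integrable, so the error term vanishes as $T_m\to0$. Hence $V^*$ is also the supremum of the savings of ON/OFF plans, when no minimum switching period is imposed on this benchmark. Theorems 1 and 4(i) therefore apply to the binary problem. The conversion also keeps the planner of Theorem 2 ordinal, at the stated cost.

## 6 Numerical Examples

The numbers below come from the closed-form expressions above.

**A one-day horizon.** The first representative load in Section 6 of [1] has $\alpha=4.4032\times10^{-3}\ \mathrm s^{-1}$, $\beta=8.4510\times10^{-3}\ {}^\circ\mathrm C/(\mathrm{kW\,s})$ and comfort range $[18.40,19.48]\,{}^\circ$C. We choose $P=14$ kW, a constant ambient temperature of $32\,{}^\circ$C, a mid-range start and $T=24$ hours. Theorem 3 gives $\rho=\rho^+\approx2.849$. In (10) we have $\alpha R\approx3.747$, $\lambda_R\approx0.9528$ and $\int_0^R\mu\phi^+\approx2.692\,\Delta^+$. Together with Theorem 2, this gives
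$$0.35<\Gamma_0(24\text{ hours})<0.39.$$

**An increasing price.** Take the thermal data of the example in [2], with time in hours: $\alpha=0.1$, $\beta P=2$, $\theta_a=30$, $[L,U]=[18,22]$ and $T=24$. Consider one load with $\theta_0=20$, so that $u^0=0.5$ and the budget is $12$ hours of ON time. Here $t^\pm=10\log(3/2)\approx4.055$ and $\rho=7/3$.

For every increasing price, the schedule in Theorem 2 of [2] cools to $L$ at once and stays there until $t\approx15.65$. It then switches OFF, reaches $U$ at $t\approx19.70$, and holds $U$ with duty cycle $0.4$. For the price $1+\mathbf 1_{[T-t^-,T]}$, whose step is at $t\approx19.95$, it saves $0.1\,t^-$.

A better plan holds $20\,{}^\circ$C until $t\approx8.60$, cools to $L$ at full power, stays there until $T-t^-$, and then switches OFF. It meets the same budget and saves $0.5\,t^-$, which is optimal because $u\ge0$. So the first schedule obtains $1/5$ of the optimal saving. By $L^1$ continuity, its fraction tends to $1/5$ along strictly increasing logistic approximations of the step, which satisfy the price assumptions of [2]. The planner of Theorem 2 guarantees $3/7$ for this load, for every price.

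## 7 Concluding Remarks

Under comfort constraints and heat leakage, the ranking of prices no longer determines an optimal plan, but it always secures a horizon-independent fraction of the optimal saving. For loads starting at mid-range, the best universal fraction is $1/3$ in the first-order model and $1/(4n-1)$ in models of order $n$. For identical stationary loads, a deterministic planner needs order $\log T$ threshold prices to improve on the limiting fraction $1/\rho$ by a fixed amount.

Our impossibility bounds are tight for identical stationary loads over long horizons. We have not determined the exact efficiency on short horizons or for a given heterogeneous population, where Theorem 2 may be conservative.

## References

1. Halder A, Geng X, Fontes FACC, Kumar PR, Xie L. Optimal power consumption for demand response of thermostatically controlled loads. *Optimal Control Applications and Methods*. 2019;40(1):68–84. arXiv:1609.07229.
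2. Fontes FACC, Halder A, Becerril J, Kumar PR. Optimal control of thermostatic loads for planning aggregate consumption: characterization of solution and explicit strategies. arXiv:1903.00988; 2019. Statements are cited from the arXiv version.
3. Mukhi K, Loho G, Abate A. Exact characterization of aggregate flexibility via generalized polymatroids. arXiv:2503.23458; 2025.
4. Frank A, Tardos É. Generalized polymatroids and submodular flows. *Mathematical Programming*. 1988;42:489–563.
5. Frank A. *Connections in Combinatorial Optimization*. Oxford University Press; 2011.
6. Mukhi K, Abate A. Aggregate flexibility of thermostatically controlled loads using generalized polymatroids. arXiv:2504.00484; 2025.
7. Hao H, Sanandaji BM, Poolla K, Vincent TL. Aggregate flexibility of thermostatically controlled loads. *IEEE Transactions on Power Systems*. 2015;30(1):189–198.
8. Zhao L, Zhang W, Hao H, Kalsi K. A geometric approach to aggregate flexibility modeling of thermostatically controlled loads. *IEEE Transactions on Power Systems*. 2017;32(6):4721–4731.
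9. Procaccia AD, Rosenschein JS. The distortion of cardinal preferences in voting. In: *Cooperative Information Agents X*. Springer; 2006:317–331.
10. Amanatidis G, Birmpas G, Filos-Ratsikas A, Voudouris AA. Peeking behind the ordinal curtain: improving distortion via cardinal queries. *Artificial Intelligence*. 2021;296:103488.
11. Cruz RL. A calculus for network delay, part I: network elements in isolation. *IEEE Transactions on Information Theory*. 1991;37(1):114–131.
12. Birgé L. On the risk of histograms for estimating decreasing densities. *Annals of Statistics*. 1987;15(3):1013–1022.
13. Ryff JV. Measure preserving transformations and rearrangements. *Journal of Mathematical Analysis and Applications*. 1970;31:449–458.
14. Sager S, Bock HG, Diehl M. The integer approximation error in mixed-integer optimal control. *Mathematical Programming*. 2012;133:1–23.
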